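# The Derivative Term Accelerates Federated Adaptive Optimization: Faster Rates and a Sharp Gain Threshold for FedDA

Claude

*Autonomous unpublished manuscript*

**Abstract:** FedDA adds a gradient-difference term with gain $\nu$ to a federated AMSGrad server with learning rate $\eta$. Its known rate for the squared gradient norm is of order $T^{-1/2}$ after $T$ rounds. That guarantee requires bounded gradients and becomes worse as $\nu$ grows. We remove the gradient bound and the dimension factor, and we allow client heterogeneity to grow as $\chi\|\nabla f\|$. When the global loss has a Lipschitz Hessian, averaged FedDA iterates attain the rate $(\sigma^2/T)^{4/7}$, where $\sigma^2$ is the additive variance of one round. With a momentum reset, an $\varepsilon$-stationary point is found in $O(\sigma^2\varepsilon^{-7/2}+(1+\chi^2/m)\varepsilon^{-7/4})$ rounds using $m$ clients per round. Finally, we locate the gain at which acceleration begins. Without additive noise, FedDA needs $\Omega(\varepsilon^{-2})$ rounds at any fixed ratio $\nu/\eta<\chi^2/(2m)$, and polynomially fewer at any fixed ratio above this value.

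**Keywords:** federated learning; derivative term; partial participation; non-convex acceleration

**MSC:** 68T07; 90C26

## 1. Introduction

In federated learning, a server trains a model from the local updates of clients that keep their data private [2]. Communication is expensive, and usually only a small cohort takes part in each round. Adaptive server optimizers such as FedAdam [3] and FedAMS [4] therefore use momentum. Momentum also produces oscillations, which PID optimizers damp with a difference of successive gradients [5].

Gao et al. [1] combined these ideas in FedDA. With $H$ local steps, they bound the average squared gradient norm by $O(1/\sqrt{nHT})$ when all $n$ clients participate, and by $O(1/\sqrt{mT})$ when $m$ do. Their bounds assume bounded stochastic gradients. They also contain terms proportional to the dimension and to $\nu^2$, so they are best when the derivative term is switched off.

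We show that the derivative term improves the order of convergence. Our contributions are as follows.

- Under the assumptions of [1], we prove a dimension-free bound with no residual term in $\nu$. A version in probability holds for unbounded gradients and gradient-dependent heterogeneity.
- If the Hessian of the global loss is Hölder continuous, we obtain rates polynomially faster than $T^{-1/2}$, with linear speedup. For a Lipschitz Hessian, our bound extends the best known complexity $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ [18] from bounded to gradient-dependent variance, with optimal dependence on the new noise parameter.
- Under client sampling, we prove that acceleration has the sharp threshold $\nu/\eta=\chi^2/(2m)$. In particular, FedAMS ($\nu=0$) is polynomially slower than FedDA.

Section 2 reviews earlier work, and Section 3 describes the problem and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

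**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb E_t$ for expectation given the history before round $t$. Squares, roots, maxima and quotients of vectors are coordinatewise. Positive constants $c,C$ may change from line to line.

## 2. Related Work

The analyses of FedAdam, FedAMS and FedDA [1,3,4] use bounded gradients. Non-adaptive methods reach the order $T^{-1/2}$ without this assumption [6,7], and that order is optimal under smoothness and bounded variance alone [8]. Variance reduction lowers the sample complexity when individual sample losses are smooth, using $O(\varepsilon^{-2})$ rounds [9]. We assume neither smooth samples nor client memory.

With a Lipschitz Hessian, exact gradients allow complexity $O(\varepsilon^{-7/4})$ [10,11]. This is optimal [13,14], and Hölder Hessians are treated in [12]. With noise, $O(\varepsilon^{-7/2})$ is attained by normalized momentum [15] and by restarted Adan [16], which also uses gradient differences. A matching lower bound appears in [17]. The closest upper bound is that of Patitucci et al. [18], who obtain both terms with one algorithm under uniformly bounded variance. That assumption fails for client sampling when heterogeneity grows with the gradient.

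For convex problems, multiplicative noise is known to obstruct acceleration by classical momentum, and an additional gradient correction is known to restore it [22–25]. To our knowledge, the non-convex bound under such noise and the exact threshold below are new.

Our proof uses several existing ideas. Viewing a gradient difference as damping goes back to [26]. Combining an energy estimate with exponential averaging follows Okamura et al. [19] and Hermant et al. [20], who use exact gradients. The midpoint estimate appears in [18], momentum restarts in [11,12], and related discrete energies in [21].

## 3. Problem Formulation and Algorithm Design

We consider
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f(x_1)-\inf f\le\Delta .$$
Write $\beta=\beta_1$, $\theta=1-\beta$ and $\tau=\eta_lH$. Lines 1–4 below are FedDA [1]. We call the method with the optional line 5 FedDA-R.

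**Algorithm 1.** Choose $\eta_l,\epsilon_0>0$, $\eta,\nu\ge0$ and $\beta_1,\beta_2\in[0,1)$. All buffers start at zero. For $t=1,\dots,T$:

1. Draw a fresh uniform cohort $S_t$ of $m$ distinct clients. Each sets $x_{i,t}^0=x_t$ and runs $x_{i,t}^{j+1}=x_{i,t}^j-\eta_lg_{i,t}^j$ for $0\le j<H$. Put $\Gamma_t=\frac1m\sum_{i\in S_t}(x_{i,t}^H-x_t)$.
2. Set $\mathbf m_t=\beta\mathbf m_{t-1}+\theta\Gamma_t$, $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\Gamma_t^2$ and $\hat{\mathbf v}_t=\max\{\hat{\mathbf v}_{t-1},\mathbf v_t\}$.
3. Set $\hat\Gamma_t=\Gamma_t/(\sqrt{\hat{\mathbf v}_t}+\epsilon_0)$ and $\mathbf d_t=\beta\mathbf d_{t-1}+\theta(\hat\Gamma_t-\hat\Gamma_{t-1})$.
4. Set $x_{t+1}=x_t+\eta\,\mathbf m_t/(\sqrt{\hat{\mathbf v}_t}+\epsilon_0)+\nu\mathbf d_t$.
5. *(Reset.)* If $\|h\mathbf m_t/\tau\|>R$, subtract $h\mathbf m_t/\tau$ from $x_{t+1}$ and set $\mathbf m_t,\mathbf d_t,\hat\Gamma_t$ to zero.

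For the upper bounds, we specify the gains through two numbers $\alpha,\mu>0$:
$$h=\frac\mu\theta,\qquad \eta=\frac{\epsilon_0}{\tau}(\alpha+2h),\qquad \nu=\frac{\epsilon_0}{\tau}\cdot\frac{\alpha\beta-\mu}{\theta}.\tag{1}$$

Resets divide the rounds into epochs, and FedDA has a single epoch. Let $\mathrm{age}(t)$ count the rounds of the current epoch up to and including $t$. The averaged model and the set of eligible rounds are
$$\bar x_t=\frac{\theta}{1-\beta^{\mathrm{age}(t)}}\sum_{0\le l<\mathrm{age}(t)}\beta^lx_{t-l},\qquad \mathcal T=\{t\le T:\mathrm{age}(t)\ge1/\theta\}.$$
Neither averaging nor resetting needs extra communication.

## 4. Main Theoretical Results

**Assumption 1.** (Smoothness) Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** (Local noise) Clients sample independently. Given the past and the cohort, $g_{i,t}^j$ has mean $\nabla f_i(x_{i,t}^j)$ and variance at most $\delta_l^2$.

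**Assumption 3.** (Heterogeneity) For all $x$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_g^2+\chi^2\|\nabla f(x)\|^2 .$$

This is the dissimilarity condition of [6]. The setting of [1] is the case $\chi=0$ with bounded stochastic gradients. Our faster rates use one more condition, on the global loss only.

**Assumption 4.** (Hölder Hessian) For some $\rho>0$ and $q\in(0,1]$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|^q$ for all $x,y$.

Put $\pi=\frac{n-m}{m(n-1)}\le\frac1m$, with $\pi=0$ when $m=n$. Define
$$\sigma^2=\frac{\delta_l^2}{mH}+\pi\delta_g^2,\qquad \kappa=\pi\chi^2,\qquad \zeta^2=\frac{\delta_l^2}H+\delta_g^2,\qquad K=\max\{1,h/\alpha\}.$$

Fix a failure probability $p\in(0,1)$ and a margin $\varsigma\in(0,1/2]$. In Theorems 1 and 2, constants depend only on $\varsigma$. Among them, $c_0\le1/5$ is sufficiently small and $C_0$ is sufficiently large. We call the tuning (1) *admissible* if
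$$\theta\le\frac12,\qquad (1+\kappa)L\alpha\le c_0,\qquad L\alpha^2\le\mu\le\frac{(1-\varsigma)\beta\alpha}{1+\kappa},\qquad \mu\sigma^2T\le\Delta,\tag{2}$$
and
$$\tau^2L^2\le\frac{c_0}{K(1+\chi^2+\alpha T\zeta^2/\Delta)},\qquad \tau B\le\frac{\epsilon_0\sqrt{L\alpha}}{5K}.\tag{3}$$
Here $B$ is an almost sure bound on the stochastic gradients if one is assumed. Otherwise, $B=C_0\sqrt{\Delta/(p\mu)}$. Condition (3) can always be met by decreasing $\eta_l$.

**Theorem 1.** (Smooth Losses) *Suppose Assumptions 1–3 hold. Take $\varsigma=1/2$ and*
$$\alpha=\min\Big\{\frac{c_0}{(1+\kappa)L},\sqrt{\frac{\Delta}{L\sigma^2T}}\Big\},\qquad \mu=L\alpha^2,\qquad 2L\mu\le\theta\le\frac12,$$
*and let (3) hold. If the stochastic gradients are bounded by $B$, FedDA satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\Big(\sqrt{\frac{L\Delta\sigma^2}{T}}+\frac{(1+\kappa)L\Delta}{T}\Big).\tag{4}$$
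*Without a gradient bound, (4) holds with probability at least $1-p$, with the expectation removed and $C$ replaced by $C/p$.*

**Remark 1.** This recovers both rates of [1], with no dependence on $d$, $B$, $\epsilon_0$ or $\nu$ on the right side. The order $T^{-1/2}$ is the known optimal one, so a faster rate needs a condition such as Assumption 4.

**Theorem 2.** (Acceleration) *Suppose Assumptions 1–4 hold. Put*
$$s=\frac q{1+q},\qquad \lambda=\rho^{1-s}\varepsilon^s,\qquad M=\frac{\lambda\Delta}{p\,\varepsilon^2},$$
*and let $\varepsilon$ be small enough that $\varepsilon^2/\Delta\le\lambda\le L$. Consider any admissible tuning with*
$$\theta=C_0M/T,\qquad \mu=\theta^2/\lambda,\qquad R=(2h\rho)^{-1/q}.$$
*With probability at least $1-p$, FedDA-R satisfies*
$$|\mathcal T|\ge\frac T2\qquad\text{and}\qquad\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\|\nabla f(\bar x_t)\|\le\varepsilon.\tag{5}$$
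*If also $T\ge CM^{1+s/2}$, the same conclusion holds for FedDA without resets.*

Choosing $\varsigma=1/2$ and $\alpha=\sqrt{\mu/L}$ gives the following bound.

**Corollary 1.** *For fixed $p$, FedDA-R achieves (5) with*
$$T=O\Big(\frac{\lambda\Delta\sigma^2}{\varepsilon^4}+\frac{(1+\kappa)\sqrt{L\lambda}\,\Delta}{\varepsilon^2}\Big).$$
*For a Lipschitz Hessian, this is*
$$T=O\Big(\frac{\sqrt\rho\,\Delta}{\varepsilon^{7/2}}\Big(\frac{\delta_l^2}{mH}+\pi\delta_g^2\Big)+\frac{(1+\pi\chi^2)\sqrt L\,\rho^{1/4}\Delta}{\varepsilon^{7/4}}\Big).\tag{6}$$

**Remark 2.** For fixed $\sigma>0$, the extra requirement $T\ge CM^{1+s/2}$ is of lower order. Thus, for $q=1$ and large $T$, averaging unmodified FedDA gives $\varepsilon^2=O((nHT)^{-4/7})$ under full participation and $\varepsilon^2=O((mT)^{-4/7})$ under partial participation. The corresponding exponent in [1] is $1/2$.

**Remark 3.** The proofs use the noise only through Lemma 1. They therefore cover a single worker with $H=1$ and any unbiased oracle of variance at most $\sigma^2+\kappa\|\nabla f\|^2$. In that model, both terms of (6) are optimal for small $\varepsilon$.

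For the first term, zero-respecting methods need $\Omega(\sqrt\rho\Delta\sigma^2\varepsilon^{-7/2})$ queries [17]. For the second, randomized methods need $\Omega(\sqrt L\rho^{1/4}\Delta\varepsilon^{-7/4})$ exact gradients whenever $\varepsilon\le cL^2/\rho$ and $\sqrt\rho\Delta\varepsilon^{-3/2}\ge C$ [14, Theorem 3.1]. Consider the oracle that returns $(1+\kappa)\nabla f(x)$ with probability $1/(1+\kappa)$ and zero otherwise. Its variance is $\kappa\|\nabla f(x)\|^2$, and $T$ calls can be simulated with $T/(1+\kappa)$ exact gradients in expectation. Markov's inequality then gives the factor $1+\kappa$.

The last theorem shows how large the derivative gain must be.

**Theorem 3.** (Sharp Gain Threshold) *Fix $L,\rho,q,\Delta,m$ and $\chi>0$. Consider all problems satisfying Assumptions 1–4 with $\delta_l=\delta_g=0$, in any dimension and with any $n\ge m$. Constants may depend on the fixed quantities and on $r$.*

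*(a) If $r>\chi^2/(2m)$, FedDA can be tuned with $\nu=r\eta$ to achieve (5) with probability at least $0.99$ in $O(\varepsilon^{-2+s^2/2})$ rounds.*

*(b) Let $0\le r<\chi^2/(2m)$. For every $T,H$ and every tuning of FedDA with $\nu\le r\eta$ and $\eta_l\le1/(HL)$, there is a problem on which, with probability at least $0.99$,*
$$\|\nabla f(x)\|^2\ge c/T\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_{T+1}\}.$$

**Remark 4.** Part (b) covers all values of $\eta,\beta_1,\beta_2,\epsilon_0$ and every way of averaging the iterates. Below the threshold, client sampling feeds energy into the oscillations faster than the derivative term removes it.

## 5. Performance Analysis

We first prove four lemmas and then the theorems. Write $\nabla_t=\nabla f(x_t)$ and $G_t=-\Gamma_t/\tau$. For random sequences, define
$$\langle\!\langle u,v\rangle\!\rangle=\mathbb E\sum_{t=1}^T\langle u_t,v_t\rangle,\qquad [\![u]\!]^2=\langle\!\langle u,u\rangle\!\rangle .$$

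**Lemma 1.** *Under Assumptions 1–3 with $\tau L\le1/2$, we have $G_t=\nabla_t+\xi_t+e_t$, where $\mathbb E_t\xi_t=0$ and*
$$\mathbb E_t\|\xi_t\|^2\le\sigma^2+\kappa\|\nabla_t\|^2,\qquad \mathbb E_t\|e_t\|^2\le8\tau^2L^2\big(\zeta^2+(1+\chi^2)\|\nabla_t\|^2\big).$$

**Proof of Lemma 1.** Let $e_t=\frac1{mH}\sum_{i\in S_t}\sum_j(\nabla f_i(x_{i,t}^j)-\nabla f_i(x_t))$. Then $\xi_t$ is the cohort sampling error plus the mean of $mH$ local noises, and these terms are uncorrelated. The sampling error has variance $\frac\pi n\sum_i\|\nabla f_i(x_t)-\nabla_t\|^2$. This proves the first bound.

For a selected client $i$, let $D_i^2=\max_j\mathbb E_t[\|x_{i,t}^j-x_t\|^2\mid S_t]$. Summing its local steps and using Minkowski's inequality gives
$$D_i\le\tau\|\nabla f_i(x_t)\|+\tau LD_i+\tau\delta_l/\sqrt H .$$
Hence $D_i^2\le8\tau^2(\|\nabla f_i(x_t)\|^2+\delta_l^2/H)$. Jensen's inequality and Assumptions 1 and 3 give the second bound. ∎

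**Lemma 2.** *Let $k\in[2,3]$. Put $\ell=L$, or $\ell=\min\{L,\rho\|b\|^q\}$ under Assumption 4. Then*
$$|f(x+b)-f(x-b)-2\langle\nabla f(x),b\rangle|\le\ell\|b\|^2,$$
$$\Big\|\nabla f(x+b)-\nabla f(x)-\tfrac1k\big(\nabla f(x)-\nabla f(x-kb)\big)\Big\|\le2\ell\|b\| .$$

**Proof of Lemma 2.** With $\ell=L$, both bounds follow from smoothness. Under Assumption 4, expand at $x$. The Hessian terms cancel. The remainders are at most $\frac{2\rho\|b\|^{2+q}}{(1+q)(2+q)}$ and $\frac{1+k^q}{1+q}\rho\|b\|^{1+q}$, respectively, and $3^q\le1+2q$. ∎

We now rewrite the server step. Put
$$A_t=\operatorname{diag}\frac{\epsilon_0}{\sqrt{\hat{\mathbf v}_t}+\epsilon_0},\qquad \gamma=\frac{\eta\theta\tau}{\epsilon_0},\qquad a=\frac{\nu\theta\tau}{\epsilon_0},\qquad P_t=\sum_{j\le t}\beta^{t-j}G_j .$$
Here and in (7), sums run over the current epoch. Unrolling lines 2 and 3 shows that the displacement in line 4 is
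$$-\gamma A_tP_t-aA_tG_t+a\theta\sum_{j<t}\beta^{t-1-j}A_jG_j.\tag{7}$$

Let $\Lambda=\sqrt{L\alpha}/(5K)$. We analyze the *floored process*, in which each diagonal entry of $A_t$ is replaced by its maximum with $1-\Lambda$. Before flooring, $\|I-A_t\|\le\tau\max_{j\le t}\|G_j\|/\epsilon_0$. By (3), the floored process therefore coincides with the algorithm whenever it satisfies $\max_t\|G_t\|\le B$.

Let $b_t'=h\mathbf m_t/\tau=-\mu P_t$, evaluated before any reset. Set $b_1=0$. Set $b_{t+1}=0$ after a reset and $b_{t+1}=b_t'$ otherwise. Our virtual sequence is $y_t=x_t-b_t$.

**Lemma 3.** *For an admissible tuning, the floored process satisfies*
$$b_t'=\beta b_t-\mu G_t,\qquad y_{t+1}=x_t+b_t-\alpha(G_t+w_t),\tag{8}$$
*where $[\![w]\!]^2\le L\alpha[\![G]\!]^2$.*

**Proof of Lemma 3.** The first identity is line 2. By (1), $\gamma=2\mu+\alpha\theta$ and $a=\alpha\beta-\mu\in[0,\alpha]$. If every $A_j$ were $I$, (7) would equal $b_t+b_t'-\alpha G_t$. Define $-\alpha w_t$ as (7) minus this vector. Then (8) holds, with or without a reset.

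The sequence $\alpha\|w_t\|$ is bounded by $\Lambda$ times the convolution of $\|G_t\|$ with a nonnegative kernel of total mass $\gamma/\theta+2a\le5K\alpha$. Young's convolution inequality gives the claim. ∎

**Lemma 4.** *Let Assumptions 1–3 hold and let the tuning be admissible. Suppose either that there are no resets and $h\le1/(2L)$, or that Assumption 4 holds and $R=(2h\rho)^{-1/q}$. For the floored process, put*
$$X=[\![\nabla]\!],\quad Y=[\![b]\!],\quad Z=[\![G]\!],\quad U=[\![e]\!],\quad W=[\![w]\!],\quad Q^2=\mathbb E\sum_{t\text{ reset}}\|b_t'\|^2 .$$
*Then*
$$\frac{Q^2}\mu+\frac{Y^2}h+\alpha(X^2+KU^2+W^2)+\mu\big(Z^2+[\![\xi]\!]^2\big)\le C\Delta.\tag{9}$$

**Proof of Lemma 4.** All second moments are finite, by Lemma 1 and induction. In this proof $C$ does not depend on $c_0$. In both cases, Lemma 2 applies to $b=b_t$ with some $\ell_t\le\min\{L,1/(2h)\}$.

*Step 1: energy balance.* Put $\nabla_t^+=\nabla f(x_t+b_t)$. Smoothness at $x_t+b_t$, followed by the first bound of Lemma 2, gives
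$$f(y_{t+1})-f(y_t)\le2\langle\nabla_t,b_t\rangle+\frac{\|b_t\|^2}{2h}-\alpha\langle\nabla_t^+,G_t+w_t\rangle+L\alpha^2(\|G_t\|^2+\|w_t\|^2).$$
Since $(1-\beta^2)/\beta\ge2\theta$, (8) also gives
$$\frac{\|b_t'\|^2-\|b_t\|^2}{\beta\mu}\le-\frac2h\|b_t\|^2-2\langle b_t,G_t\rangle+\frac\mu\beta\|G_t\|^2 .$$
Add these inequalities, sum over $t$ and take expectations. The terms linear in $\xi_t$ vanish because $b_t$ and $\nabla_t^+$ are known before round $t$. We obtain
$$\frac{Q^2}\mu+\frac{3Y^2}{2h}+\alpha\langle\!\langle\nabla^+,\nabla+e+w\rangle\!\rangle\le\Delta+2YU+\frac\mu\beta Z^2+L\alpha^2(Z^2+W^2).\tag{10}$$

*Step 2: dissipation.* Let $k=1+1/\beta$, $\nabla_0=\nabla_1$ and $\nabla_t^\circ=\nabla_t+(\nabla_t-\nabla_{t-1})/k$. We have $2\langle\nabla_t-\nabla_{t-1},\nabla_t\rangle\ge\|\nabla_t\|^2-\|\nabla_{t-1}\|^2$ and $\|\nabla_1\|^2\le2L\Delta$. Therefore
$$\langle\!\langle\nabla^\circ,\nabla\rangle\!\rangle\ge X^2-L\Delta,\qquad [\![\nabla^\circ]\!]\le3X.\tag{11}$$

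We compare $\nabla_t^+$ with $\nabla_t^\circ$. They agree at $t=1$. If round $t-1$ had no reset, (8) yields
$$x_t-kb_t=x_{t-1}-(\alpha-\mu/\beta)G_{t-1}-\alpha w_{t-1}.$$
The second bound of Lemma 2 then gives
$$\|\nabla_t^+-\nabla_t^\circ\|\le2\ell_t\|b_t\|+L\alpha(\|G_{t-1}\|+\|w_{t-1}\|).$$
If round $t-1$ had a reset, then $\nabla_t^+=\nabla_t$ and $x_t-x_{t-1}=b_{t-1}-\alpha(G_{t-1}+w_{t-1})$. Moreover, $\|b_{t-1}\|\le R<\|b_{t-1}'\|$. The same bound thus holds with $L\|b_{t-1}'\|$ in place of $2\ell_t\|b_t\|$.

Using $\ell_t^2\le L/(2h)$ and $W\le Z$, we conclude that $E=[\![\nabla^+-\nabla^\circ]\!]$ satisfies
$$E^2\le C(LY^2/h+L^2\alpha^2Z^2+L^2Q^2).$$
By (11) and the Cauchy–Schwarz and Young inequalities,
$$\begin{aligned}\langle\!\langle\nabla^+,\nabla+e+w\rangle\!\rangle&\ge X^2-L\Delta-3X(U+W)-E(X+U+W)\\&\ge(1-\varsigma/4)X^2-L\Delta-C(E^2+U^2+W^2).\end{aligned}$$

*Step 3: absorption.* Since $\mu\le\alpha$ and $L\alpha\le c_0$, a small $c_0$ ensures
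$$C\alpha E^2\le\frac{Y^2}{4h}+\frac{Q^2}{2\mu}+L\alpha^2Z^2 .$$
We also have $2YU\le Y^2/(4h)+4hU^2$ and $\alpha W^2\le L\alpha^2Z^2$. Hence (10) becomes
$$\frac{Q^2}{2\mu}+\frac{Y^2}h+\Big(1-\frac\varsigma4\Big)\alpha X^2\le2\Delta+\Big(\frac\mu\beta+CL\alpha^2\Big)Z^2+CK\alpha U^2.\tag{12}$$

Lemma 1 and (3) give
$$Z^2\le\Big(1+\frac\varsigma4\Big)\big((1+\kappa)X^2+\sigma^2T\big)+CU^2,\qquad K\alpha U^2\le8c_0(\Delta+\alpha X^2).\tag{13}$$
For small $c_0$, (2) implies $(1+\kappa)(\mu/\beta+CL\alpha^2)\le(1-3\varsigma/4)\alpha$. Using also $L\alpha^2\le\mu$ and $\mu\sigma^2T\le\Delta$, we bound the right side of (12) by
$$C\Delta+(1-\varsigma/2+Cc_0)\alpha X^2 .$$
Taking $Cc_0\le\varsigma/8$ bounds the terms in $Q$, $Y$ and $X$ in (9). The others follow from (13), Lemma 3 and $[\![\xi]\!]^2\le\sigma^2T+\kappa X^2$. ∎

If the stochastic gradients are bounded by $B$, flooring has no effect. Otherwise, (9) gives
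$$\mathbb P\big(\max_t\|G_t\|>B\big)\le Z^2/B^2\le p/4.\tag{14}$$

**Proof of Theorem 1.** The tuning satisfies (2), and $h\le1/(2L)$. Lemma 4 gives $X^2/T\le C\Delta/(\alpha T)$, which is (4). The version in probability follows from Markov's inequality and (14). ∎

**Proof of Theorem 2.** Consider the floored process with resets. Here $h=\theta/\lambda$ and $L\alpha^2\le\mu=\lambda h^2$, so $\alpha\le h$ and $K\alpha=h$.

For $t\in\mathcal T$, the weight of $x_{t-l}$ in $\bar x_t$ is at most $2\theta\beta^l$. Let $\bar\nabla_t$ and $V_t$ be the averages of $\nabla_{t-l}$ and $\|x_{t-l}-x_t\|^2$ with these weights. Expand the gradients at $\bar x_t$. The linear terms average to zero, and the weighted variance of the iterates is at most $V_t$. By Jensen's inequality,
$$\|\nabla f(\bar x_t)\|\le\|\bar\nabla_t\|+\rho V_t^{(1+q)/2}.\tag{15}$$

*The averaged gradient.* Put $\bar\xi_t=\theta\sum_{l<\mathrm{age}(t)}\beta^l\xi_{t-l}$, and define $\bar e_t$ in the same way. Then
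$$\theta\sum_{l<\mathrm{age}(t)}\beta^l\nabla_{t-l}=-b_t'/h-\bar\xi_t-\bar e_t .$$
Whether round $t$ starts an epoch is known before that round. Hence $\mathbb E\|\bar\xi_t\|^2\le\beta^2\mathbb E\|\bar\xi_{t-1}\|^2+\theta^2\mathbb E\|\xi_t\|^2$, which gives $[\![\bar\xi]\!]^2\le\theta[\![\xi]\!]^2$. Also, $[\![\bar e]\!]\le U$ and $[\![b']\!]\le Y+\mu Z$. By (9),
$$\mathbb E\sum_{t\in\mathcal T}\|\bar\nabla_t\|^2\le C\Delta/h.\tag{16}$$

*The spread of the iterates.* Within an epoch, $x_{j+1}-x_j=u_j-\alpha\xi_j$, where $u_j=b_j+b_j'-\alpha(\nabla_j+e_j+w_j)$. By (9), $[\![u]\!]^2\le Ch\Delta$. For $l<\mathrm{age}(t)$,
$$\|x_t-x_{t-l}\|^2\le2l\sum_{j=t-l}^{t-1}\|u_j\|^2+2\alpha^2\Big\|\sum_{j=t-l}^{t-1}\xi_j\Big\|^2 .$$
We sum the right side over all $t>l$, regardless of epochs, and use orthogonality of the $\xi_j$. This gives
$$\mathbb E\sum_{t\in\mathcal T}V_t\le4\theta\sum_{l\ge1}\beta^l\big(l^2[\![u]\!]^2+l\alpha^2[\![\xi]\!]^2\big)\le\frac{Ch\Delta}{\theta^2}=\frac{C\Delta}{\lambda^2h}.\tag{17}$$
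Now $\Delta/h=p\varepsilon^2T/C_0$. For large $C_0$, (16), (17) and Markov's inequality show that, except with probability $p/4$,
$$\sum_{t\in\mathcal T}(\|\bar\nabla_t\|^2+\lambda^2V_t)\le\varepsilon^2T/8.\tag{18}$$

*The number $J$ of resets.* Since $\lambda^{1+q}=\rho\varepsilon^q$, we have $R=(\varepsilon/\lambda)(2\theta)^{-1/q}$. Therefore
$$\mathbb EJ\le Q^2/R^2\le CpM(2\theta)^{2/s}.\tag{19}$$
We have $2\theta\le1$ and $\theta T=C_0M\ge4$. Except with probability $p/4$, it follows that $J\le\theta T/4$, and then $T-|\mathcal T|\le(1+J)/\theta\le T/2$.

On these two events, (15), (18) and Jensen's inequality bound the average in (5) by
$$\frac\varepsilon2+\rho\Big(\frac{\varepsilon}{2\lambda}\Big)^{1+q}\le\varepsilon .$$
Inequality (14) transfers this to FedDA-R. If $T\ge CM^{1+s/2}$, (19) also gives $\mathbb P(J\ge1)\le p/4$. When $J=0$, FedDA-R and FedDA coincide. ∎

**Proof of Corollary 1.** With $\alpha=\theta/\sqrt{L\lambda}$, (2) holds as soon as
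$$T\ge CM\Big((1+\kappa)\sqrt{L/\lambda}+\frac{\sigma^2}{p\varepsilon^2}\Big).\qquad∎$$

**Proof of Theorem 3(a).** Apply Theorem 2 with $p=0.01$, $T=\lceil CM^{1+s/2}\rceil=O(\varepsilon^{-2+s^2/2})$ and
$$\alpha=\frac{(1+2r)\mu}{\beta-r\theta},\qquad \varsigma=\min\Big\{\frac12,\ 1-\frac{1+\chi^2/m}{1+2r}\Big\}>0 .$$
By (1), $\nu=r\eta$. Moreover, $\beta\alpha\ge(1+2r)\mu$, which gives the upper bound on $\mu$ in (2). As $\varepsilon\to0$, we have $\theta\to0$, $\mu=O(\varepsilon^{s(1-s)})\to0$ and $\alpha=O(\mu)$. Since $\sigma=0$, the other conditions in (2) hold for small $\varepsilon$. ∎

**Proof of Theorem 3(b).** We begin with two reductions.

First, multiplying all losses by a constant has the same effect on the iterates as multiplying $\eta_l$ by it. We may therefore assume $\tau\le1/8$ and construct problems whose smoothness constants and initial gap are bounded in terms of $\chi,m,r$. A fixed small multiple of such a problem lies in the required class.

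Second, we may assume $A_t=I$. Let $\mathsf Ux=N_0^{-1/2}(x,\dots,x)$, with $N_0$ copies, and replace $f_i$ by $f_i\circ\mathsf U^\top$. The assumptions are preserved, the iterates stay in the range of $\mathsf U$, and $A_t\to I$ as $N_0\to\infty$. For each of the finitely many cohort sequences, the iterates in the original coordinates converge to those of
$$x_{t+1}-x_t=-\gamma P_t-a(P_t-P_{t-1}),\qquad P_t=\beta P_{t-1}+G_t,\qquad P_0=0.\tag{20}$$
Here $0\le a\le r\gamma$. A lower bound for (20) thus holds for FedDA at large $N_0$, up to a factor of two.

Choose $r'>r$, $\chi'\in(0,\chi)$ and $u>0$ such that
$$\chi'^2(1-e^{-u})>2mr'.\tag{21}$$
Put $\iota=(\chi-\chi')/2$. Let $\lambda_1>0$ be a small constant, fixed in Case 3.

*Case 1: $\gamma\ge1$.* Generate points $x_t\in\mathbb R^{T+1}$ from (20) with $x_1=0$ and $G_t=\mathsf e_t$, the standard basis vectors. These points are at mutual distance at least $\gamma+a\ge1$. Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Give every client the loss
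$$f(x,y)=\sum_t\psi(4\|x-x_t\|)\langle\mathsf e_t,x-x_t\rangle+\Big(1-\sum_t\psi(8\|x-x_t\|)\Big)\sin y .$$
This function and its first three derivatives are bounded by absolute constants. Its gradient is $(\mathsf e_t,0)$ when $\|x-x_t\|\le1/8$, so the algorithm visits the points $(x_t,0)$.

On the plane $y=0$, we have $\nabla_xf=\mathsf e_t$ within distance $1/4$ of $x_t$, and $\partial_yf=1$ outside these balls. Hence $\|\nabla f\|\ge1$ on the convex hull.

*Case 2: $\gamma/\theta\le\lambda_1^{-2}$.* Give every client the loss $\phi(x/\sqrt T)$ on $\mathbb R$, and start at $0$. Here $\phi$ is smooth and compactly supported, with $\phi(v)=-v$ on $[-1,(1+r)\lambda_1^{-2}+1]$. Each round moves right by at most $(\gamma/\theta+a)/\sqrt T\le(1+r)\lambda_1^{-2}/\sqrt T$. All iterates and local steps stay in the linear region, where $|f'|^2=1/T$.

*Case 3: $\gamma<1$ and $\theta<\gamma\lambda_1^2$.* Below, $o(1)$ refers to $\lambda_1\to0$, uniformly over these tunings.

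*Characteristic roots.* If $G_t=\lambda'x_t$ with $\lambda'\in[\lambda_1,5\lambda_1]$, the characteristic polynomial of (20) is
$$z^2-(2-D-\gamma\lambda')z+(1-D),\qquad D=\theta+a\lambda'\le r'\gamma\lambda' .$$
Its roots are $\sqrt{1-D}\,e^{\pm i\omega(\lambda')}$, where
$$4\sqrt{1-D}\,\sin^2\frac{\omega(\lambda')}2=\gamma\lambda'-(1-\sqrt{1-D})^2 .$$
Thus $\omega(\lambda')=(1+o(1))\sqrt{\gamma\lambda'}$. Put $\omega=\omega(\lambda_1)$. By continuity, there is $\lambda_2\in[3\lambda_1,5\lambda_1]$ with $\omega(\lambda_2)=2\omega$.

*The clients.* Let $n$ be even. The model $x=(x^{(1)},x^{(2)})$ has two blocks, each with coordinates indexed by $\{0,1\}^n$. Let $\Sigma_j$ be the symmetric permutation matrix that flips bit $j$. The $j$th pair of clients is assigned the matrices
$$\mathsf B_{j,\pm}=\begin{pmatrix}\lambda_1I&0\\0&\lambda_2I\end{pmatrix}\pm\lambda_1\begin{pmatrix}\chi'\Sigma_{2j-1}&\iota\Sigma_{2j}\\\iota\Sigma_{2j}&0\end{pmatrix}.$$

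A client with loss $\frac12x^\top\mathsf Ax$ contributes $\varphi(\mathsf A)x_t$ to the average $G_t$, where $\varphi(v)=(1-(1-\eta_lv)^H)/\tau$. Near zero, $\varphi'(v)=1+O(|v|)$, uniformly in $H$ and $\tau\le1/8$. We may therefore choose the client Hessians
$$\mathsf A_{j,\pm}=\varphi^{-1}(\mathsf B_{j,\pm})=\mathsf B_{j,\pm}+O(\lambda_1^2).$$
Their mean is at least $(1-o(1))\lambda_1I$, and each differs from the mean by at most $(\chi'+\iota+o(1))\lambda_1$ in norm. Since $\chi'+\iota<\chi$, Assumption 3 holds with $\delta_g=0$.

Start at $(\mathsf e_0,\mathsf e_0)$, where $\mathsf e_0$ is the basis vector of the zero string. For large $n$, with probability at least $0.99$ the $mT$ sampled clients belong to distinct pairs. We work on this event.

Write $G_t^{(1)}=\lambda_1x_t^{(1)}+\xi_t$. The model $x_t$ is supported on strings whose ones occur only in bits of previously sampled pairs. Each of the $2m$ summands of $\xi_t$ switches on a different new bit. Consequently $\mathsf e_0,\xi_1,\dots,\xi_T$ are orthogonal, and
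$$\|\xi_t\|^2=\frac{\lambda_1^2\chi'^2}{m}F_t,\qquad F_t=\|x_t^{(1)}\|^2+(\iota/\chi')^2\|x_t^{(2)}\|^2 .$$
Likewise, $G_t^{(2)}-\lambda_2x_t^{(2)}$ is orthogonal to $\mathsf e_0$.

*The oscillation persists.* We claim that $F_t\ge c_1>0$ for all $t\le T$. Let $D'=r'\gamma\lambda_1$ and $N=\lceil u/D'\rceil$.

The $\mathsf e_0$-coordinate $C_t^{(j)}$ of $x_{t+1}^{(j)}$ solves the noiseless recursion with $C_0^{(j)}=1$ and $C_1^{(j)}=1-(\gamma+a)\lambda_j$. Hence
$$C_t^{(j)}=(1-\theta-a\lambda_j)^{t/2}\big(\cos(j\omega t)+o(1)\sin(j\omega t)\big),\qquad j=1,2,$$
where the $o(1)$ coefficient does not depend on $t$. For every $v$, $\max\{|\cos v|,|\cos2v|\}\ge1/2$. Also, $(1-5D')^N\ge e^{-10(u+1)}$. Therefore $F_{t+1}\ge c_1$ for $0\le t\le N$, with $c_1$ independent of $T$ and of the tuning.

Let $z$ be the root for $\lambda_1$ with positive imaginary part. Solving (20) gives
$$x_{t+1}^{(1)}=C_t^{(1)}\mathsf e_0-\sum_{l=1}^tk_l\,\xi_{t+1-l},\qquad k_l=\frac{\operatorname{Im}\big[z^{l-1}((\gamma+a)z-a)\big]}{\operatorname{Im}z}.$$
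We have $|(\gamma+a)z-a|=(1+o(1))\gamma$. Thus, for some phase $\phi_0$,
$$k_l^2\ge(1-o(1))\frac\gamma{\lambda_1}(1-D')^{l-1}\sin^2(l\omega+\phi_0).$$
Partial sums of $\cos(2l\omega+2\phi_0)$ are bounded by $1/\sin\omega$ in absolute value. Abel summation gives
$$\sum_{l=1}^N(1-D')^{l-1}\sin^2(l\omega+\phi_0)\ge\frac{1-e^{-u}}{2D'}-\frac1{2\sin\omega}.$$
Since $D'/\omega=o(1)$, (21) allows us to fix $\lambda_1$ so small that
$$\frac{\lambda_1^2\chi'^2}m\sum_{l=1}^Nk_l^2\ge(1-o(1))\frac{\chi'^2(1-e^{-u})}{2mr'}\ge1 .$$
For $t>N$, orthogonality gives $F_{t+1}\ge\frac{\lambda_1^2\chi'^2}m\sum_{l=1}^Nk_l^2F_{t+1-l}$. The claim follows by induction.

*No average is nearly stationary.* Define
$$\mathsf w=\mathsf e_0-\lambda_1\sum_{t=1}^T\frac{\xi_t}{\|\xi_t\|^2}.$$
By the claim, $\|\mathsf w\|^2\le CT$. If $\langle\mathsf w,x_t^{(1)}\rangle=1$, then $\langle\mathsf w,G_t^{(1)}\rangle=\lambda_1-\lambda_1=0$. By (20) and induction, every iterate satisfies $\langle\mathsf w,x^{(1)}\rangle=1$. The same holds on their convex hull, where therefore
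$$\|\nabla f(x)\|\ge\frac{\lambda_1}2\|x\|\ge\frac{\lambda_1}{2\|\mathsf w\|}\ge\frac c{\sqrt T}.\qquad∎$$

## 6. Conclusions

FedDA keeps its known rates without a gradient bound or a dimension factor, and it converges polynomially faster when the global Hessian is Hölder continuous. With a reset, it attains (6) even when the sampling variance grows with the gradient. Under client sampling, the derivative term is necessary for this acceleration in the unmodified method, with threshold $\nu/\eta=\chi^2/(2m)$.

The results have limitations. As in the corollaries of [1], the upper bounds use a small local learning rate. Local steps then help by averaging noise, and the preconditioner stays nearly constant, so we claim no benefit from coordinatewise adaptation. The tuning uses problem constants, and the dependence on $1/p$ is polynomial. We report no experiments, and the behavior exactly at the threshold remains open.
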